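# Boosting, Voting Classifiers and Separable Subsets of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Cunha, Larsen and Ritzert showed that a subsampled variant of AdaBoost outputs a voting classifier whose error carries only one logarithmic factor in the sample size. Their proof develops a theory of randomized sample compression. A shorter route, opened by a recent margin bound of Høgsgaard, uses a ghost sample and Rademacher complexity. We give a proof that introduces none of these. It consists of three short arguments and quotes only the $\varepsilon$-approximation theorem and Sauer's lemma. The central step bounds the probability of poor generalization by counting subsets of the training sample itself, and it follows from the binomial theorem.

## 1 Introduction

A boosting algorithm calls a base learner many times and lets the resulting hypotheses vote. If these hypotheses come from a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$, the output is a *voting classifier* $\operatorname{sign}(f)$, where $f$ lies in the set $\Delta(\mathcal H)$ of finite convex combinations of members of $\mathcal H$. The *margin* of $f$ on an example $(x,y)$ is $yf(x)$. The standard algorithm of this kind is AdaBoost [FS97].

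**Weak-to-Strong Learning.** Write $R_{\mathcal D}(g)=\Pr_{(\mathbf x,\mathbf y)\sim\mathcal D}[g(\mathbf x)\ne\mathbf y]$. Given any distribution over training examples, a *$\gamma$-weak learner* returns some $h\in\mathcal H$ with error at most $1/2-\gamma$ under that distribution.

If $\mathcal H$ has VC-dimension $d$, the optimal error from $n$ examples, at confidence $1-\delta$, is of order $d/(\gamma^2n)+\ln(1/\delta)/n$ [LR22]. The classical bounds for voting classifiers lose two logarithmic factors in $n$. Da Cunha, Larsen and Ritzert [CLR25] were the first to remove one of them, with the following algorithm. In it, $a$ is a sufficiently large universal constant.

> **Algorithm 1: Sampled Boosting [CLR25]**
>
> **Input:** examples $(x_1,y_1),\dots,(x_n,y_n)$, a $\gamma$-weak learner $\mathcal W$, a confidence parameter $\delta$, and $N\ge n$.
>
> 1. Set $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$, $\;m=\lceil a\gamma^{-2}(d+\ln(1/\gamma))\rceil$ and $K=\lceil32(\gamma^{-2}\ln(N/\delta)+1)\rceil$.
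> 2. For $k=1,\dots,K$:
>    - Let $\mathbf D_k(i)$ be proportional to $\exp\big(-\alpha y_i\sum_{j<k}\mathbf h_j(x_i)\big)$.
>    - Draw $m$ examples independently from $\mathbf D_k$.
>    - Let $\mathbf h_k$ be the output of $\mathcal W$ on the uniform distribution over these draws.
> 3. Return $\mathbf f=\frac1K\sum_{k=1}^K\mathbf h_k$.

**Contribution I: A Short Analysis of Sampled Boosting.** We give a new proof of their main theorem, for the unchanged algorithm and with both terms of the minimum. Let $\operatorname{Ln}x=\max\{1,\ln x\}$.

**Theorem 1.1** ([CLR25, Theorem 1.1]). *Let $\mathcal D$ be any distribution over $\mathcal X\times\{-1,1\}$ and let $0<\delta<1$. Run Algorithm 1 on $\mathbf S\sim\mathcal D^n$ with $N=n$. With probability at least $1-\delta$ over the sample and the run, $\mathbf g=\operatorname{sign}(\mathbf f)$ satisfies*

$$
R_{\mathcal D}(\mathbf g)\le C\min\left\{\frac{(d+\ln(1/\gamma))\operatorname{Ln}(n/\delta)}{\gamma^4n},\ \frac{d\operatorname{Ln}(n/d)\operatorname{Ln}n}{\gamma^2n}+\frac{\ln(1/\delta)}n\right\}, \tag{1}
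$$

*where $C$ is a universal constant.*

The original statement writes $\ln$ for $\operatorname{Ln}$. The two versions agree up to the constant once $n\ge2d$. For smaller $n$ the truncation has to be understood, since $\ln(n/d)$ can be zero or negative.

Our proof obtains both terms at once, from the stronger bound

$$
R_{\mathcal D}(\mathbf g)=O\left(\frac{d\operatorname{Ln}(\gamma^2n/d)}{\gamma^2n}+\frac{\ln(1/\delta)}n\right). \tag{2}
$$

This rate is not new. It follows by combining the margin bound of Høgsgaard [Høg26, Theorem 1] with the fact that Algorithm 1 has large margins [CLR25, Lemma 3.1]. That combination is the simplest earlier proof of Theorem 1.1 that we know, and we simplify both of its halves.

### 1.1 Ghost Samples and Separable Sets

Fix a class $\mathcal F$ of real functions on $\mathcal X$, a number $\theta\ge0$, and a sequence $S$ of $n$ examples. Call $B\subseteq[n]$ *separable* if some $f\in\mathcal F$ satisfies

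$$
y_if(x_i)\le0\ \text{ for all } i\in B,\qquad y_if(x_i)>\theta\ \text{ for all } i\notin B.
$$

Let $\operatorname{Sep}_\theta(S)$ be the family of separable sets, and put $L_{\mathcal D}(f)=\Pr_{(\mathbf x,\mathbf y)\sim\mathcal D}[\mathbf yf(\mathbf x)\le0]$.

We take the use of these sets from Høgsgaard, whose proof follows the double-sampling method of [VC71]. He draws a second, *ghost* sample of a suitable size and asks that $f$ err on all of it. He then pools the two samples and uses exchangeability to treat the ghost sample as a random subset of the pool. Finally, he compares the number of separable subsets of that size with a binomial coefficient.

**Contribution II: Counting Inside the Sample.** We show that the second sample is unnecessary.

**Theorem 1.2.** *For every class $\mathcal F$, distribution $\mathcal D$, $\theta\ge0$ and $\varepsilon>0$, a sample $\mathbf S\sim\mathcal D^n$ satisfies*

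$$
\Pr\Big[\exists f\in\mathcal F:\ L_{\mathcal D}(f)\ge\varepsilon\ \text{ and }\ \min_i\mathbf y_if(\mathbf x_i)>\theta\Big]\le\frac{\mathbb E\,|\operatorname{Sep}_\theta(\mathbf S)|}{(1+\varepsilon)^n}.
$$

For $\mathcal F=\mathcal H$ and $\theta=0$, the right side is at most $\Pi_{\mathcal H}(n)(1+\varepsilon)^{-n}$, where $\Pi_{\mathcal H}$ is the growth function. Thus the theorem also contains the classical bound $2\Pi_{\mathcal H}(2n)2^{-\varepsilon n/2}$ for consistent hypotheses [BEHW89]. We have not seen the inequality in this form elsewhere.

### 1.2 Main Ideas in the Proof

For Theorem 1.2, we let every subset $B$ of the sample act as a test set for its complement. A bad function that fits the complement errs on all of $B$ with probability at least $\varepsilon^{|B|}$, and these numbers sum to $(1+\varepsilon)^n$.

To show that Algorithm 1 has large margins, we observe that each round multiplies the exponential loss by a factor that is *affine* in the correlation of the new hypothesis with the labels. It is therefore enough to control that correlation in expectation. Rounds with an unrepresentative subsample need not be identified or counted.

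To count separable sets, we reuse the fact that justifies subsampling in the first place. Every large set of examples has a subsample on which all voting functions have nearly the right average margin. No voting function can separate such a subsample from the remaining examples, so Sauer's lemma applies.

The three proofs compare as follows.

| Step | [CLR25] | Via [Høg26] | This paper |
|---|---|---|---|
| Large margins | $\varepsilon$-approximations, a Chernoff bound over the rounds, separate estimates for good and bad rounds | As in [CLR25] | $\varepsilon$-approximations, Markov's inequality |
| From sample to distribution | A randomized compression theorem and a stability lemma, plus [GZ13] for the second term of (1) | A ghost sample of tuned size, pooling, exchangeability, a binomial-coefficient estimate | The binomial theorem |
| Counting | A union bound over sets of buckets | The Rademacher bound, Sauer's lemma | The same $\varepsilon$-approximations, Sauer's lemma |

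### 1.3 Other Related Work

Margin bounds for voting classifiers begin with Schapire, Freund, Bartlett and Lee [SFBL98], who also derived large margins from the exponential loss. The bounds were sharpened in [GZ13, HL25, LS25, Høg26]. The use of $\varepsilon$-approximations to run a weak learner on a subsample appears in [KL24] and [CLR25].

Besides the separable sets themselves, we owe to [Høg26] the estimate $\varepsilon^{|B|}$ and the idea of counting these sets with Sauer's lemma. Test points that are all misclassified also appear in recent analyses of majority votes [RZ26] and support vector machines [HK26]. Shattering bounds of order $d/\theta^2$, like the one behind Lemma 3.2, are proved through Rademacher complexity in [LR22, HL25, Høg26, CLZ26]. A related discrepancy argument appears in [AGHM23].

### 1.4 Preliminaries

We assume $d\ge1$ and $0<\gamma\le1/2$. Random variables are set in boldface, and samples may contain repeated examples. As is customary in VC theory, we take the events considered to be measurable. However $\operatorname{sign}(0)$ is defined, $R_{\mathcal D}(\operatorname{sign}f)\le L_{\mathcal D}(f)$.

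We quote two textbook results. The first is the expectation form of the $\varepsilon$-approximation theorem [VC71, Tal94], on which both earlier proofs also rely.

**Theorem 1.3** (see [Ver18, Theorem 8.3.23]). *There is a universal constant $c\ge1$ with the following property. If $\mathcal H$ has VC-dimension $d$, and $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_t,\mathbf y_t)$ are drawn independently from a finitely supported distribution $Q$ over $\mathcal X\times\{-1,1\}$, then*

$$
\mathbb E\max_{h\in\mathcal H}\Big|\,\mathbb E_{(\mathbf x,\mathbf y)\sim Q}[\mathbf yh(\mathbf x)]-\frac1t\sum_{j=1}^t\mathbf y_jh(\mathbf x_j)\Big|\le c\sqrt{d/t}.
$$

The textbook statement concerns Boolean classes. Here it is applied to the functions $(x,y)\mapsto(1-yh(x))/2$, which form a class of VC-dimension at most $d$. In Algorithm 1, any $a\ge c^2$ will do.

A family $\mathcal A$ of sets *shatters* $J$ if every subset of $J$ equals $B\cap J$ for some $B\in\mathcal A$.

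**Theorem 1.4** (Sauer's lemma [Sau72, She72]). *Let $1\le v\le n$. A family of subsets of $[n]$ that shatters no set of size $v$ has at most $\sum_{j<v}\binom nj\le(en/v)^v$ members.*

## 2 Generalization via Separable Sets

*Proof of Theorem 1.2.* Let $p$ be the probability to be bounded. Fix $B\subseteq[n]$ and reveal only the examples outside $B$. With probability at least $p$, some $f\in\mathcal F$ with $L_{\mathcal D}(f)\ge\varepsilon$ has margin above $\theta$ on all revealed examples, because this asks less than having such a margin on all $n$.

Given revealed examples for which this happens, fix one such $f$. The examples in $B$ are still independent draws from $\mathcal D$. With probability at least $\varepsilon^{|B|}$, the margin of $f$ is at most $0$ on all of them, and then $B$ is separable. Hence

$$
\mathbb E\,|\operatorname{Sep}_\theta(\mathbf S)|=\sum_{B\subseteq[n]}\Pr[B\text{ is separable}]\ge p\sum_{B\subseteq[n]}\varepsilon^{|B|}=p(1+\varepsilon)^n.\qquad\blacksquare
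$$

## 3 Boosting via Separable Sets

Throughout this section,

$$
\mathcal F=\Delta(\mathcal H),\qquad\theta=\gamma/8,\qquad t=\lceil4c^2d/\theta^2\rceil,
$$

so that $d/\gamma^2\le t=O(d/\gamma^2)$. We first deduce Theorem 1.1 from two facts: the algorithm has margins above $\theta$ (Lemma 3.1), and there are few separable sets (Lemma 3.2). We then prove both.

### 3.1 The Error Bound

*Proof of Theorem 1.1.* If $n<2t$, then (2) holds because the error is at most $1$. So let $n\ge2t$ and put

$$
\varepsilon=\frac2n\Big(2t\ln\frac{en}{2t}+\ln\frac2\delta\Big).
$$

This is of the order claimed in (2), so we may assume $\varepsilon\le1$, and then $1+\varepsilon\ge e^{\varepsilon/2}$.

By Theorem 1.2 and Lemma 3.2, the probability that some $f\in\Delta(\mathcal H)$ has all margins above $\theta$ and $L_{\mathcal D}(f)\ge\varepsilon$ is at most

$$
\Big(\frac{en}{2t}\Big)^{2t}e^{-\varepsilon n/2}=\frac\delta2.
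$$

By Lemma 3.1, the output $\mathbf f$ has all margins above $\theta$, except with probability $\delta/2$. Thus $R_{\mathcal D}(\mathbf g)\le L_{\mathcal D}(\mathbf f)<\varepsilon$ with probability at least $1-\delta$, which proves (2).

The first term of (1) follows because $\operatorname{Ln}(\gamma^2n/d)$ and $\ln(1/\delta)$ are both at most $\operatorname{Ln}(n/\delta)$. The second follows because $\operatorname{Ln}(\gamma^2n/d)\le\operatorname{Ln}(n/d)\operatorname{Ln}n$. $\blacksquare$

### 3.2 Large Margins

**Lemma 3.1.** *Run Algorithm 1 on any fixed sequence of $n\ge2$ examples. With probability at least $1-\delta/2$, its output satisfies $y_i\mathbf f(x_i)>\gamma/8$ for all $i$.*

*Proof.* Define

$$
\mathbf W_k=\sum_{i=1}^n\exp\Big(-\alpha y_i\sum_{j\le k}\mathbf h_j(x_i)\Big),\qquad\mathbf u_k=\sum_{i=1}^n\mathbf D_k(i)\,y_i\mathbf h_k(x_i).
$$

On the subsample drawn in round $k$, the weak learner guarantees that $y\mathbf h_k(x)$ has average at least $2\gamma$. Conditioned on the earlier rounds, Theorem 1.3 therefore shows that $\mathbf u_k$ has expectation at least $2\gamma-c\sqrt{d/m}\ge\gamma$.

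The choice of $\alpha$ gives $e^{-\alpha b}=(1-\gamma b)/\sqrt{1-\gamma^2}$ for $b=\pm1$, so

$$
\frac{\mathbf W_k}{\mathbf W_{k-1}}=\sum_{i=1}^n\mathbf D_k(i)e^{-\alpha y_i\mathbf h_k(x_i)}=\frac{1-\gamma\mathbf u_k}{\sqrt{1-\gamma^2}}.
$$

The conditional expectation of this ratio is at most $\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$. Since $\mathbf W_0=n$, we get $\mathbb E\,\mathbf W_K\le ne^{-\gamma^2K/2}$.

Now $\alpha\le\gamma/(1-\gamma)\le2\gamma$, so a single margin of at most $\gamma/8$ forces $\mathbf W_K\ge e^{-\alpha K\gamma/8}\ge e^{-\gamma^2K/4}$. By Markov's inequality, this has probability at most

$$
ne^{-\gamma^2K/4}\le n(\delta/n)^8\le\delta/2.\qquad\blacksquare
$$

### 3.3 Few Separable Sets

**Lemma 3.2.** *Every sequence $S$ of $n\ge2t$ examples has $|\operatorname{Sep}_\theta(S)|\le(en/(2t))^{2t}$.*

*Proof.* By Sauer's lemma, it suffices to show that no $J\subseteq[n]$ of size $2t$ is shattered. Draw $t$ indices independently and uniformly from $J$. For some outcome, the maximum in Theorem 1.3 is at most $c\sqrt{d/t}\le\theta/2$. Fix that outcome, let $r_i$ be the number of times $i$ was drawn, and let $T=\{i\in J:r_i\ge1\}$. Multiplying by $2t$ gives

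$$
\sum_{i\in J}(1-2r_i)\,y_if(x_i)\le\theta t \tag{3}
$$

for all $f\in\mathcal H$, and hence for all $f\in\Delta(\mathcal H)$.

Suppose that $T=B\cap J$ for a separable set $B$ with witness $f$. Each term of (3) with $i\in T$ is a product of two nonpositive numbers. Each remaining term exceeds $\theta$, and there are at least $t$ of them. This contradicts (3), so $J$ is not shattered. $\blacksquare$

## 4 Conclusion

The guarantee for Sampled Boosting follows from the binomial theorem, Sauer's lemma and two applications of the $\varepsilon$-approximation theorem. Since Theorem 1.2 and Lemma 3.2 do not involve the algorithm, they also reprove the margin bound of [Høg26].

We leave two questions open. Is the logarithm in (2) necessary for Algorithm 1, as it is for AdaBoost [HLR23]? And does Theorem 1.2 have an equally short counterpart when a fraction of the training examples may have small margins?

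## A Randomized Compression Schemes

Our proof does not use the general compression theorem [CLR25, Theorem 1.2]. Since that theorem is of independent interest, we give a short proof of it as well. We replace the bucket argument of [BHMZ20, CLR25] by random thinning, in the manner of Clarkson and Shor [CS89].

Fix $n$, and write $T\sqsubseteq S$ if every entry of the sequence $T$ occurs in $S$. A randomized compression scheme has a random encoding map $\boldsymbol\kappa$, independent of the data, and a fixed map $\rho$ from sequences to classifiers. For every $S$ of length at most $n$, we assume the following.

- **Size.** The finite sequence $\boldsymbol\kappa(S)\sqsubseteq S$ has at most $s$ distinct entries.
- **Failure probability.** The classifier $\rho(\boldsymbol\kappa(S))$ is correct on all of $S$ with probability at least $1-\delta$.
- **Stability.** For a subsequence $S'$ of $S$, the law of $\boldsymbol\kappa(S')$ is that of $\boldsymbol\kappa(S)$ conditioned on $\boldsymbol\kappa(S)\sqsubseteq S'$, whenever this event has positive probability.

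**Theorem A.1.** *For $2\delta<\beta<1$ and $\mathbf S\sim\mathcal D^n$, with probability at least $1-\beta$,*

$$
R_{\mathcal D}(\rho(\boldsymbol\kappa(\mathbf S)))\le\varepsilon:=\frac{2(s\ln2+\ln(2/\beta))}n.
$$

*Proof.* We may assume $\varepsilon<1$. Call $T$ *bad for $S$* if $\rho(T)$ is correct on all of $S$ but has error above $\varepsilon$. Let $\mathbf I$ be an independent, uniformly random subset of $[n]$.

Fix $S$ and a possible value $T$ of $\boldsymbol\kappa(S)$. With probability at least $2^{-s}$, the subsequence $S_{\mathbf I}$ contains every entry of $T$. By stability, such a subsequence is at least as likely as $S$ to be encoded as $T$. Hence

$$
\Pr[\boldsymbol\kappa(S)=T]\le2^s\Pr[\boldsymbol\kappa(S_{\mathbf I})=T].
$$

Sum over the bad $T$ and average over $S$. Given $\mathbf I$, the examples outside $\mathbf I$ are independent of $\boldsymbol\kappa(\mathbf S_{\mathbf I})$, so

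$$
\begin{aligned}
\Pr[\boldsymbol\kappa(\mathbf S)\text{ is bad for }\mathbf S]&\le2^s\Pr[\boldsymbol\kappa(\mathbf S_{\mathbf I})\text{ is bad for }\mathbf S]\\
&\le2^s\,\mathbb E\,(1-\varepsilon)^{n-|\mathbf I|}=2^s(1-\varepsilon/2)^n\le\beta/2.
\end{aligned}
$$

Adding the failure probability $\delta<\beta/2$ completes the proof. $\blacksquare$
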